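# A Sharp Descent Lemma for Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model approximation property (MAP) of Mukkamala, Fadili and Ochs requires a nonsmooth objective to differ from its model by at most a multiple of a Bregman distance. It is usually verified by linearizing the smooth parts of a formula for the objective. We show that no formula is needed. Let $f$ be a continuous function that agrees at each point with one of finitely many $L$-smad functions. Then, at every center, some min–max expression in the linearizations of these pieces satisfies MAP with constant $2L$. Nothing is assumed about how the pieces meet. The factor $2$ does not depend on the kernel, the dimension or the number of pieces, and it is optimal. For the Euclidean kernel, it follows that $f$ is a min–max of finitely many functions with $16L$-Lipschitz gradients. This leads to a second order test that characterizes the definable functions with piecewise affine models. For general kernels, we construct a piecewise smooth objective that has no composite representation at all.

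## 1 Introduction

Consider the nonconvex problem
$$(\mathcal P)\qquad \inf_{x\in\Omega} f(x),$$
where $\Omega\subset\mathbb R^N$ is open and convex. First order methods for $(\mathcal P)$ replace $f$ near the current point $y$ by a simpler function, and their analysis starts from a bound on the resulting error. For a function with a Lipschitz gradient, this bound is the Descent Lemma. For a function that is $L$-smad relative to a convex kernel $h$ [2, 4], it is
$$|f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\le L\,D_h(x,y), \tag{1}$$
where $D_h$ is the Bregman distance.

To cover nonsmooth objectives, Mukkamala, Fadili and Ochs [16] replace the linearization by a general model $f(\cdot\,;y)$. Their MAP property reads
$$-\underline L\,D_h(x,y)\le f(x)-f(x;y)\le \bar L\,D_h(x,y), \tag{2}$$
with constants independent of $x$ and $y$. It is the basis of their Model BPG algorithm. They verify (2) for additive and composite objectives, where the model is read off from a formula. For example, the model of $|x^4-1|$ is the absolute value of the linearization of $x^4-1$.

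However, a piecewise smooth function need not come with such a formula. Suppose we only know that $f$ is continuous and that
$$f(x)\in\{F_1(x),\dots,F_m(x)\}\quad\text{for all }x,$$
where each $F_i$ satisfies (1). The pieces may touch tangentially, and $f$ may switch between them infinitely often along a segment. It may also take the larger of two pieces in one region and the smaller in another. This raises the following question.

> Do the linearizations of the pieces always assemble into a model of $f$ with the MAP property, and with what constant?

We prove that they do. For each center $y$ there is a family $\mathcal S_y$ of subsets of $\{1,\dots,m\}$ such that
$$\Big|f(x)-\min_{S\in\mathcal S_y}\max_{i\in S}\big(F_i(y)+\langle\nabla F_i(y),x-y\rangle\big)\Big|\le 2L\,D_h(x,y)\quad\text{for all }x\in\Omega. \tag{3}$$

### 1.1 Contributions

- We prove (3) for every kernel (Theorem 7) and show that the factor $2$ is optimal, already for two pieces in the plane (Proposition 8).
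- We derive two consequences for Model BPG. A descent step can be computed without knowing $\mathcal S_y$ (Corollary 9). If $f$ has convex MAP models at all, it has convex piecewise affine ones (Corollary 10).
- For the Euclidean kernel, we show that $f$ is a min–max of finitely many functions with $16L$-Lipschitz gradients (Theorem 11). These functions cannot in general be twice differentiable (Proposition 13).
- We show that a continuous definable function on a bounded convex domain has piecewise affine Euclidean MAP models exactly when its Hessian is bounded on its smooth locus (Theorem 14).
- We construct a smooth, strongly convex kernel and a function with three pieces that is not the composition of any Lipschitz function with any smad map (Theorem 15). Hence, for general kernels, (3) cannot be obtained by rewriting $f$ as a composite function.

### 1.2 Related work

**Model functions.** Inequality (1) was developed in [2, 3, 4, 15]. Abstract Taylor-like models appear in [7, 17], and models with Bregman error bounds in [5, 16]. Convergence of the iterates for convex models of weakly convex Kurdyka–Łojasiewicz functions is proved in [21]. These works analyze algorithms once a model is given. We study the existence of the model.

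**Piecewise linearization.** The closest earlier result is due to Griewank [9]. He constructs piecewise affine models with a locally uniform quadratic error for abs-smooth functions, that is, functions computed by a program made of smooth operations and absolute values (see also [10]). Both the model and its constant come from the program. Theorem 7 needs no program and allows any kernel. Theorem 11 shows that every continuous selection of functions with Lipschitz gradients is in fact abs-smooth, with elementary functions of class $C^{1,1}$.

**Min–max representations.** A continuous selection of affine functions is a min–max of those functions [18, 19]. This is the case $L=0$ of (3), and our passage from a two-point property to a min–max formula follows the classical argument of [18]. For smooth pieces, a local min–max representation is known when the active gradients are affinely independent [1]. Without such a condition, a continuous selection of differences of convex functions is known to be a difference of convex functions [20]. This does not provide a piecewise affine model.

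The Pierce–Birkhoff conjecture asserted that a continuous piecewise polynomial is a min–max of polynomials. It holds for polyhedral partitions [12], but Lai, Lim and Ren [13] disproved it in general. Theorem 11 is a positive counterpart in the class $C^{1,1}$, and their example shows that this regularity is optimal.

### 1.3 Preliminaries and notations

We write $t_+=\max\{t,0\}$. A *kernel* is a differentiable convex function $h:\Omega\to\mathbb R$, for example a Legendre function on the interior of its domain. Its Bregman distance is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

A $C^1$ function $F$ is *$L$-smad* if $Lh+F$ and $Lh-F$ are convex, which is equivalent to (1) for $F$. It is *smad* if this holds for some $L$. For the *Euclidean kernel* $\frac12\|\cdot\|^2$, being $L$-smad means having an $L$-Lipschitz gradient.

By MAP we mean inequality (2) for all $x,y\in\Omega$. As in [16], a regularizer can be added to both $f$ and its model without affecting (2).

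A function is *piecewise affine* if it is a continuous selection of finitely many affine functions. We call $f$ *composite relative to $h$* if $f=g\circ F$, where $g:\mathbb R^M\to\mathbb R$ is Lipschitz and every component of $F:\Omega\to\mathbb R^M$ is smad. This is weaker than conditions (D2)–(D3) of [16], which also require $g$ to be regular and $F$ to be $C^2$.

## 2 Problem setting and the lattice model

**Assumption 1.** The functions $F_1,\dots,F_m:\Omega\to\mathbb R$ are $L$-smad relative to a kernel $h$, with $L\ge0$. The function $f:\Omega\to\mathbb R$ is a *continuous selection* of them: it is continuous, and $f(x)\in\{F_1(x),\dots,F_m(x)\}$ for all $x\in\Omega$.

An index $i$ is *active* at $x$ if $f(x)=F_i(x)$. By continuity, an index that is active at a point sufficiently near $x$ is also active at $x$. We write
$$\ell_i(x;y)=F_i(y)+\langle\nabla F_i(y),x-y\rangle .$$

**Definition 2 (Lattice model).** For $y,z\in\Omega$, let
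$$S(z,y)=\{i:\ \ell_i(z;y)\le f(z)+2L\,D_h(z,y)\},\qquad \mathcal S_y=\{S(z,y):z\in\Omega\}.$$
The *lattice model* of $f$ with center $y$ is
$$f(x;y)=\min_{S\in\mathcal S_y}\ \max_{i\in S}\ \ell_i(x;y).$$

The set $S(z,y)$ contains the indices active at $z$, so it is nonempty. The family $\mathcal S_y$ is finite. Thus the model is piecewise affine, with at most $m$ affine pieces.

The min–max expression has to depend on the center, as the next example illustrates.

**Example 3.** Let $f(x)=(x_1)_+(x_2)_+$ on $\mathbb R^2$, with the Euclidean kernel. The pieces are $F_1=x_1x_2$ and $F_2=0$, and $L=1$. If one expression worked at all centers, setting $x=y$ would identify $f$ with $F_1$, $F_2$, their maximum or their minimum. None of these equals $f$.

Instead, use $\max\{\ell_1,\ell_2\}$ when $y_1+y_2\ge0$, and $\ell_2$ otherwise. The corresponding expression in $F_1,F_2$ differs from $f$ only on one open quadrant, which the line $x_1+x_2=0$ separates from $y$. There the difference has absolute value
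$$x_1x_2\le\tfrac14(x_1+x_2)^2\le D_h(x,y).$$
Linearizing the pieces costs at most another $D_h(x,y)$.

## 3 The Descent Lemma for piecewise smooth functions

The proof of (3) has three parts.

- **Pointwise estimate.** In Section 3.1, we bound the slopes of a linearization error in terms of the kernel alone.
- **Integral estimate.** In Section 3.2, we integrate these bounds along an arbitrary monotone path. This produces the factor $2$.
- **Two-point property.** In Section 3.3, we show that a failure of (3) would give a monotone path that violates the integral estimate.

Optimality and consequences follow in Sections 3.4 and 3.5.

### 3.1 Pointwise estimate

We will extend functions on a segment homogeneously to the quadrant $Q=[0,\infty)^2$, with coordinates $(a,b)$. Let $\mathcal K$ be the cone of nonnegative, convex, positively homogeneous functions on $Q$ that are Lipschitz on the segment $a+b=1$. For $G\in\mathcal K$, define at each point of differentiability
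$$
\begin{aligned}
U_G(a,b)&=G(2,b)+b\,G(0,1)-\partial_aG(a,b)-b\,\partial_bG(a,b),\\
V_G(a,b)&=G(a,2)+a\,G(1,0)-a\,\partial_aG(a,b)-\partial_bG(a,b).
\end{aligned}
$$
Both expressions are linear in $G$.

**Lemma 4.** Suppose that $G+E$ and $G-E$ belong to $\mathcal K$ and are differentiable at an interior point $(a,b)$ of $Q$. Then
$$|\partial_aE(a,b)|\le U_G(a,b),\qquad |\partial_bE(a,b)|\le V_G(a,b).$$

*Proof.* Let $p=(G+E)/2$ and $q=(G-E)/2$. Both lie in $\mathcal K$ and are at most $G$. By convexity and homogeneity, $\langle\nabla p(a,b),w\rangle\le p(w)$ for all $w\in Q$, and the same holds for $q$. Hence, at $(a,b)$,
$$2\partial_ap+b\,\partial_bp\le G(2,b),\qquad \partial_bq\le G(0,1).$$
Add $b$ times the second inequality to the first. Since $2p=G+E$ and $p+q=G$, we obtain $\partial_aE\le U_G$. The other three inequalities follow by changing the sign of $E$ and by exchanging the coordinates. ∎

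### 3.2 Integral estimate

A *staircase* is a Lipschitz path $(a,b):[0,1]\to Q\setminus\{0\}$ from $(1,0)$ to $(0,1)$ along which $a$ is nonincreasing, $b$ is nondecreasing, and $b/(a+b)$ is strictly increasing. It meets each ray of $Q$ exactly once.

**Lemma 5 (Staircase inequality).** For every staircase and every $G\in\mathcal K$,
$$J(G):=\int_0^1\big(U_G(a,b)\,|a'|+V_G(a,b)\,b'\big)\,dt\ \le\ 2G(1,0)+2G(0,1). \tag{4}$$

*Proof.* We first reduce to hinge functions. Let $t_*$ minimize the convex function $g(t)=G(1-t,t)$ on $[0,1]$. By Taylor's formula, $g-g(t_*)$ is a nonnegative mixture of the functions $(s-t)_+$ with $s\le t_*$ and $(t-s)_+$ with $s\ge t_*$. The constant $g(t_*)$ is a nonnegative multiple of $(1-t)_++t_+$. Thus there are finite nonnegative measures $\mu,\nu$ on $[0,1]$ such that
$$G(a,b)=\int\big(sa-(1-s)b\big)_+\,d\mu(s)+\int\big((1-s)b-sa\big)_+\,d\nu(s).$$

Outside countably many rays, we may differentiate under these integrals. Both sides of (4) are linear in $G$, and all integrands are bounded. By Fubini's theorem, it suffices to treat a single hinge. Exchanging the coordinates and reversing the path exchanges the two kinds of hinge. We may therefore assume that
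$$G(a,b)=(a-\kappa b)_+,\qquad\kappa\ge0,$$
and we must show that $J(G)\le2$.

Let $(a_*,b_*)$ be the point of the staircase with $a_*=\kappa b_*$. Note that $b_*>0$.

Before this point we have $\kappa b<a\le1$, and so
$$U_G=1,\qquad V_G=(a-2\kappa)_++\kappa\le(1-2\kappa)_++\kappa .$$
This part of the path contributes at most
$$(1-a_*)+b_*\big((1-2\kappa)_++\kappa\big)=1+(b_*-2a_*)_+ .$$

After this point we have $a<\kappa b\le\kappa$, so $U_G=(2-\kappa b)_+$ and $V_G=a$. The product $a(b-b_*)$ vanishes at both ends of this part. Integration by parts therefore gives $\int ab'\,dt=\int(b-b_*)|a'|\,dt$ there. Since $a$ decreases by $a_*\le1$, this part contributes at most
$$\max_{\beta\in[b_*,1]}\big\{a_*(2-\kappa\beta)_++\beta-b_*\big\}.$$

It remains to check that, for $\beta\in[b_*,1]$,
$$(b_*-2a_*)_++a_*(2-\kappa\beta)_++\beta-b_*\le1. \tag{5}$$
If $b_*\ge2a_*$, the left side is at most $(b_*-2a_*)+2a_*+\beta-b_*=\beta\le1$. If $b_*<2a_*$, the first term vanishes, and
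$$a_*(2-\kappa\beta)=2a_*-\frac{a_*^2\beta}{b_*}\le\frac{b_*}{\beta}.$$
The left side of (5) is then at most
$$\frac{b_*}\beta+\beta-b_*=1-(1-\beta)\Big(1-\frac{b_*}\beta\Big)\le1 .\qquad∎$$

### 3.3 Two-point property and the main theorem

**Proposition 6 (Two-point property).** Let Assumption 1 hold. For all $x,y,z\in\Omega$ there is an index $i$ such that
$$\ell_i(x;y)\ge f(x)-2L\,D_h(x,y)\quad\text{and}\quad \ell_i(z;y)\le f(z)+2L\,D_h(z,y).$$

*Proof.* For $t\in[0,1]$, put $x_t=(1-t)x+tz$ and
$$\varphi(t)=f(x_t),\quad\varphi_i(t)=F_i(x_t),\quad\lambda_i(t)=\ell_i(x_t;y),\quad d(t)=L\,D_h(x_t,y).$$
Let $e_i=\varphi_i-\lambda_i$. The functions $d\pm e_i$ are restrictions of the Bregman distances of $Lh\pm F_i$ with center $y$. They are therefore nonnegative, convex and $C^1$.

Suppose the assertion is false. Then every index lies in at least one of the sets
$$I_0=\{i:\lambda_i(0)<\varphi(0)-2d(0)\},\qquad I_1=\{i:\lambda_i(1)>\varphi(1)+2d(1)\}.$$

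*Step 1: The active pieces.* Let $i(t)$ be the smallest index active at $x_t$. Define the Borel sets
$$A=\{t:i(t)\in I_0\},\qquad B=[0,1]\setminus A.$$
On $B$ we have $i(t)\in I_1$. Since $|e_i|\le d$, an index active at $x$ is not in $I_0$, and an index active at $z$ is not in $I_1$. Hence $B$ contains a neighborhood of $0$ in $[0,1]$, and $A$ contains a neighborhood of $1$.

Let $K=\max_i\|\varphi_i'\|_\infty$. For each $t$ and all $s$ near $t$, the index $i(s)$ is also active at $x_t$, so $|\varphi(s)-\varphi(t)|\le K|s-t|$. It follows that $\varphi$ is $K$-Lipschitz. At a nonisolated point of $\{\varphi=\varphi_i\}$ where $\varphi$ is differentiable, we have $\varphi'=\varphi_i'$. Each of these sets has at most countably many isolated points. Thus
$$\varphi'(t)=\varphi_{i(t)}'(t)\quad\text{for almost every }t. \tag{6}$$

*Step 2: A staircase.* Define
$$\rho(t)=\exp\int_0^t\Big(\frac{\mathbf 1_B(s)}{1-s}-\frac{\mathbf 1_A(s)}{s}\Big)ds,\qquad Y=\rho(1).$$
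The integrand is bounded by Step 1, so $\rho$ is positive and Lipschitz. Set $a(t)=(1-t)\rho(t)$ and $b(t)=t\rho(t)/Y$. Almost everywhere,
$$a'=-\frac\rho t<0,\quad b'=0\quad\text{on }A,\qquad\quad a'=0,\quad b'=\frac{\rho}{(1-t)Y}>0\quad\text{on }B. \tag{7}$$
Moreover, $b/a=t/((1-t)Y)$ is strictly increasing. So $(a,b)$ is a staircase.

For a function $u$ on $[0,1]$, define its homogeneous extension to $Q$ by
$$\hat u(a,b)=(a+Yb)\,u\Big(\frac{Yb}{a+Yb}\Big),\qquad \hat u(0,0)=0 .$$
This operation preserves convexity, so $\hat d\pm\hat e_i\in\mathcal K$. It also satisfies
$$\hat u(a(t),b(t))=\rho(t)u(t),\qquad \hat\lambda_i(a,b)=a\lambda_i(0)+bY\lambda_i(1).$$

*Step 3: Integration.* By (6), for almost every $t$ and with $i=i(t)$,
$$(\rho\varphi)'=(\rho\varphi_i)'=a'\big(\lambda_i(0)+\partial_a\hat e_i\big)+b'\big(Y\lambda_i(1)+\partial_b\hat e_i\big).$$
By (7), only the first term is present on $A$, where $i\in I_0$. Only the second is present on $B$, where $i\in I_1$. Lemma 4 therefore gives, almost everywhere,
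$$(\rho\varphi)'>a'\big(\varphi(0)-2d(0)\big)+b'Y\big(\varphi(1)+2d(1)\big)-U_{\hat d}\,|a'|-V_{\hat d}\,b' .$$
Integrating over $[0,1]$ yields
$$Y\varphi(1)-\varphi(0)>Y\varphi(1)-\varphi(0)+2d(0)+2Yd(1)-J(\hat d).$$
Since $d(0)=\hat d(1,0)$ and $Yd(1)=\hat d(0,1)$, this contradicts Lemma 5. ∎

**Theorem 7 (Descent Lemma for piecewise smooth functions).** Under Assumption 1, the lattice model satisfies
$$|f(x)-f(x;y)|\le2L\,D_h(x,y)\quad\text{for all }x,y\in\Omega .$$

*Proof.* Choosing $S=S(x,y)$ in the minimum gives $f(x;y)\le f(x)+2LD_h(x,y)$. Conversely, let $S=S(z,y)$ be any member of $\mathcal S_y$. The index given by Proposition 6 lies in $S$, and hence
$$\max_{i\in S}\ell_i(x;y)\ge f(x)-2L\,D_h(x,y). \tag{8}$$
Take the minimum over $S\in\mathcal S_y$. ∎

### 3.4 Optimality of the constant

**Proposition 8.** For every $C<2$, there are a $C^\infty$ strongly convex kernel on $\mathbb R^2$, a continuous selection $f$ of two $C^\infty$ $1$-smad functions, and a center $y$ with the following property. No min–max expression $M$ in $\ell_1(\cdot\,;y)$ and $\ell_2(\cdot\,;y)$ satisfies $|f-M|\le C\,D_h(\cdot,y)$.

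*Proof.* Use coordinates $(u,v)$, and let $y=(0,-1)$ and $\delta\in(0,1)$. Put
$$p=(u_++\delta v)_+,\qquad q=((-u)_++\delta v)_+,\qquad r=\tfrac12(v-|u|)_+ .$$
The functions $p$ and $q$ are convex. Separating the cases $v\ge|u|$ and $v\le|u|$ shows that
$$q+r=\big(\delta v+\max\{0,\,-u,\,\tfrac12(v-u)\}\big)_+ .$$
Thus $q+r$ is convex, and by reflection so is $p+r$.

The functions $p,q,r$ vanish near $y$. Convolve them with one nonnegative mollifier of radius at most $\delta$, small enough that the results $\tilde p,\tilde q,\tilde r$ still vanish near $y$. Define
$$h=\tilde p+\tilde q+\tilde r+\tfrac\delta2\|\cdot-y\|^2,\qquad F_1=v-2\delta+\tilde p-\tilde q-\tilde r,\qquad F_2=\tilde p-\tilde q+\tilde r .$$
Up to convex quadratic terms, the four functions $h\pm F_i$ are $2\tilde p$, $2(\tilde q+\tilde r)$, $2(\tilde p+\tilde r)$ and $2\tilde q$. Hence both pieces are $1$-smad.

On the axis $u=0$,
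$$F_1-F_2=v-2\delta-2\tilde r\le v-v_+-2\delta+\sqrt2\,\delta<0 .$$
So we obtain a continuous selection by setting $f=\max\{F_1,F_2\}$ for $u>0$ and $f=F_2$ for $u\le0$.

The linearizations at $y$ are $v-2\delta$ and $0$. Any min–max expression in them takes a common value at $x=(1,1)$ and $z=(-1,1)$, and this value is $0$ or $1-2\delta$. As $\delta\to0$,
$$f(x)\to2,\qquad f(z)\to-1,\qquad D_h(x,y)\to1,\qquad D_h(z,y)\to1 .$$
The value $0$ gives an error tending to $2$ at $x$. The value $1-2\delta$ gives an error tending to $2$ at $z$. A sufficiently small $\delta$ proves the claim. ∎

### 3.5 Consequences for Model BPG

A step of Model BPG from $y$ minimizes $f(\cdot\,;y)+\frac1\tau D_h(\cdot,y)$. The family $\mathcal S_y$ depends on the global behavior of $f$, but it need not be computed to obtain descent.

Let $h$ be a supercoercive Legendre function with $\Omega=\operatorname{int}\operatorname{dom}h$. For $\tau>0$ and each nonempty $S\subset\{1,\dots,m\}$, the convex problem
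$$\min_x\ \max_{i\in S}\ell_i(x;y)+\tfrac1\tau D_h(x,y)$$
has a unique solution $x_S$, which lies in $\Omega$.

**Corollary 9 (Descent without the switching rule).** In this setting, let Assumption 1 hold and let $2L\tau<1$. Let $y^+$ minimize $f+(\frac1\tau-2L)D_h(\cdot,y)$ over the at most $2^m-1$ points $x_S$. Then
$$f(y^+)+\Big(\frac1\tau-2L\Big)D_h(y^+,y)\le\inf_{x\in\Omega}\Big\{f(x)+\Big(\frac1\tau+2L\Big)D_h(x,y)\Big\}\le f(y).$$

*Proof.* Fix $x\in\Omega$ and take $S=S(x,y)$. By (8), the optimality of $x_S$, and the definition of $S$,
$$
\begin{aligned}
f(x_S)+\big(\tfrac1\tau-2L\big)D_h(x_S,y)&\le\max_{i\in S}\ell_i(x_S;y)+\tfrac1\tau D_h(x_S,y)\\
&\le\max_{i\in S}\ell_i(x;y)+\tfrac1\tau D_h(x,y)\\
&\le f(x)+\big(\tfrac1\tau+2L\big)D_h(x,y).
\end{aligned}
$$
The choice of $y^+$ gives the first inequality, and $x=y$ gives the second. ∎

A single convex subproblem suffices when the model is convex. If (2) holds with convex models, then
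$$f+\underline Lh=\sup_y\big\{f(\cdot\,;y)+\underline L\big(h(y)+\langle\nabla h(y),\cdot-y\rangle\big)\big\}$$
is convex. This necessary condition already guarantees convex models that are piecewise affine.

**Corollary 10 (Convex piecewise affine models).** Let Assumption 1 hold, and let $f+\gamma h$ be convex for some $\gamma\ge0$. Then $f$ satisfies MAP with $\underline L=\gamma$ and $\bar L=4L$, for models that are maxima of fewer than $2^m$ affine functions.

*Proof.* Fix $y$, and write $D=D_h(\cdot,y)$ and $\ell_i=\ell_i(\cdot\,;y)$. Theorem 7 applied to $-f$ gives a family $\mathcal T$ of nonempty index sets with
$$\Big|f-\max_{T\in\mathcal T}\min_{i\in T}\ell_i\Big|\le2LD .$$
For each $T\in\mathcal T$, the concave function $\min_{i\in T}\ell_i-2LD$ lies below the convex function $f+\gamma D$. By separation, an affine function $\alpha_T$ lies between them. Then $f-4LD\le\max_T\alpha_T\le f+\gamma D$. ∎

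## 4 Relation to composite problems

We now examine whether a piecewise smooth function is composite for some other choice of inner functions. The answer depends on the kernel.

### 4.1 The Euclidean kernel

**Theorem 11 (Min–max representation).** Let $f$ be a continuous selection of $m$ functions with $L$-Lipschitz gradients on $\Omega$. Then $f$ is a min–max of at most $m2^{m-1}$ functions with $16L$-Lipschitz gradients. In particular, $f$ is composite relative to the Euclidean kernel, with a piecewise affine outer function.

*Proof.* We have $S(y,y)=\{i:F_i(y)\le f(y)\}$. Partition $\Omega$ into the nonempty sets of the form $E_S=\{y:S(y,y)=S\}$. For $y\in E_S$, inequality (8) and the smad property give
$$f(x)\le\max_{i\in S}F_i(x)+3L\,D_h(x,y)\quad\text{for all }x\in\Omega. \tag{9}$$
Hence $f\le\max_{i\in S}F_i+\frac32L\operatorname{dist}(\cdot,E_S)^2$. On $E_S$ we have $f=\max_{i\in S}F_i$.

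Lemma 16 in the appendix provides a function $\psi_S\ge\operatorname{dist}(\cdot,E_S)^2$ that vanishes on $E_S$ and has a $10$-Lipschitz gradient. Consequently,
$$f=\min_{S:\,E_S\ne\emptyset}\ \max_{i\in S}\ \big(F_i+\tfrac32L\psi_S\big).$$
Each inner function has a $16L$-Lipschitz gradient, and there are at most $m2^{m-1}$ pairs $(i,S)$ with $i\in S$. ∎

**Remark 12 (The quartic kernel).** Under Assumption 1, $f$ is also composite for the kernel $h=\frac14\|x\|^4+\frac12\|x\|^2$ on $\mathbb R^N$, which is used for phase retrieval in [4, 16].

Indeed, $\nabla^2h(x)$ lies between $(1+\|x\|^2)I$ and $3(1+\|x\|^2)I$, and $\operatorname{dist}(x,E_S)$ grows at most linearly. So for some constant $c$,
$$\inf_{y\in E_S}D_h(x,y)\le c\,(1+\|x\|^2)\,\psi_S(x).$$
The right side vanishes on $E_S$. Its gradient is locally Lipschitz, and its Hessian is $O(1+\|x\|^2)$ almost everywhere, so it is smad. Since (9) holds for every kernel, the proof concludes as before.

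The regularity in Theorem 11 cannot be raised, even for quadratic pieces. This follows from the example and the scaling argument of [13].

**Proposition 13.** There is a continuous selection $f$ of finitely many quadratic forms on $\mathbb R^{30}$ that has no representation $g\circ F$ near $0$ with $g$ piecewise affine and $F$ twice differentiable at $0$.

*Proof.* By [13, Propositions 3 and 6], there is such a selection $f$, positively homogeneous of degree two, with the following property. For every finite family of polynomials of degree at most two, there are points $z_\pm$ at which all these polynomials have the same signs, while $f(z_+)>0=f(z_-)$.

Suppose that $f=g\circ F$ near $0$. By Theorem 7 with $L=0$, the function $g$ is a min–max of affine functions. So near $0$, $f$ is a min–max of finitely many functions $G_j$ that are twice differentiable at $0$.

For each $x$, the quotient $G_j(tx)/t^2$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. The sign of this limit is determined by the signs of $G_j(0)$, $\langle\nabla G_j(0),x\rangle$ and $\langle\nabla^2G_j(0)x,x\rangle$. Since $f(x)=f(tx)/t^2$, these signs determine the sign of $f(x)$, which is a contradiction. ∎

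### 4.2 Definable objectives

For functions definable in an o-minimal structure, such as semialgebraic functions, Theorem 7 has a converse. We use three known facts.

- A definable function on an open set is $C^2$ on a dense, open, definable subset [6].
- Every bounded definable set is a finite union of sets $C_j$ with the following property, for some constant $\Lambda$: any $x,y\in C_j$ are joined within $C_j$ by a path of length at most $\Lambda\|x-y\|$ [11].
- Suppose a function $\phi$ and a vector field $v$ on a set $C$ satisfy $\|v(x)-v(y)\|\le c\|x-y\|$ and $|\phi(x)-\phi(y)-\langle v(y),x-y\rangle|\le c\|x-y\|^2$ for all $x,y\in C$. Then $\phi$ extends to a function on $\mathbb R^N$ with Lipschitz gradient. This is the Whitney–Glaeser theorem [8].

**Theorem 14 (Second order test).** Let $\Omega$ be bounded, and let $f:\Omega\to\mathbb R$ be continuous and definable. Let $W\subset\Omega$ be any dense, open, definable set on which $f$ is $C^2$. For the Euclidean kernel, the following are equivalent.

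1. The function $f$ satisfies MAP with piecewise affine models.
2. The Hessian of $f$ is bounded on $W$.
3. The function $f$ is a continuous selection of finitely many functions with Lipschitz gradients.
4. The function $f$ is a min–max of finitely many functions with Lipschitz gradients.

*Proof.* (1)⇒(2). Let $y\in W$. By MAP, the model at $y$ is differentiable at $y$, with the same value and gradient as $f$. A piecewise affine function that is differentiable at a point is affine near it. Thus the model equals the linearization of $f$ near $y$. Taylor's formula now gives $-\underline LI\preceq\nabla^2f(y)\preceq\bar LI$.

(2)⇒(3). Let $\|\nabla^2f\|\le K$ on $W$, and write $W=\bigcup_jC_j$ as above. For $x,y\in C_j$, integration along a connecting path gives
$$\|\nabla f(x)-\nabla f(y)\|\le K\Lambda\|x-y\|,\qquad |f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\le\tfrac12K\Lambda^2\|x-y\|^2 .$$
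Hence $f|_{C_j}$ extends to a function $F_j$ with Lipschitz gradient. By continuity, $f=F_j$ on the closure of $C_j$ in $\Omega$. These closures cover $\Omega$.

Finally, (3)⇒(4) is Theorem 11, (4)⇒(3) is immediate, and (3)⇒(1) is Theorem 7. ∎

The test imposes no condition on the kinks of $f$. It applies unchanged to any $C^2$ kernel whose Hessian is bounded and uniformly positive definite on $\Omega$, since $D_h(x,y)$ is then comparable to $\|x-y\|^2$.

### 4.3 An objective that is not composite

**Theorem 15.** There are a $C^\infty$, $1$-strongly convex kernel $h$ on $\mathbb R^4$ and a continuous selection $f$ of three $C^\infty$ $1$-smad functions such that $f$ is not composite relative to $h$.

The kernel will have the form $h(w,w')=\eta(w)+\eta(w')$ with $w,w'\in\mathbb R^2$. We concentrate its curvature so that every smad function is nearly additive in $w$ and $w'$ on certain finite grids. On the same grids, $f$ is a multiple of the identity matrix.

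*Proof.* *Step 1: Caps.* For each $n\ge2$, choose distinct unit vectors $e_{n,1},\dots,e_{n,n}\in\mathbb R^2$, and put $w_{n,i}=ne_{n,i}$. Choose $\delta_n\in(0,\frac14)$ so small that the caps
$$K_{n,i}=\{w:\ \langle e_{n,i},w\rangle\ge n-\delta_n,\ \|w\|\le n+2\delta_n\},\qquad i=1,\dots,n,$$
are pairwise disjoint. Caps with different $n$ are disjoint as well.

Choose a smooth convex function $\theta_n$ on $\mathbb R$ that vanishes on $(-\infty,n-\delta_n]$ and satisfies
$$\theta_n(n)=1,\qquad\int_{\mathbb R}\sqrt{\theta_n''}\le\frac1n .$$
For this, let $\theta_n''$ be supported in $[n-\delta_n,\,n-\delta_n+\varepsilon]$ with $\varepsilon<\delta_n/2$. Its mass is then at most $2/\delta_n$. By Cauchy–Schwarz, the integral is at most $\sqrt{2\varepsilon/\delta_n}$, so a small $\varepsilon$ suffices.

Finally, let $\chi_n\ge0$ be a smooth cutoff that equals $1$ for $\|w\|\le n+\delta_n$ and $0$ for $\|w\|\ge n+2\delta_n$.

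*Step 2: The kernel.* Start from $\eta_1=\frac12\|\cdot\|^2$. Given $\eta_{n-1}$, choose $R_n\ge n$ such that
$$\eta_{n-1}\le R_n,\qquad\|\nabla^2\eta_{n-1}\|\le R_n/n^4\qquad\text{on }\{\|w\|\le n\}.$$
Set
$$c_{n,i}=R_n\,\theta_n(\langle e_{n,i},\cdot\rangle),\qquad c_n=\sum_ic_{n,i},\qquad u_{n,i}=\chi_nc_{n,i}.$$
The function $u_{n,i}$ is nonnegative, is supported in $K_{n,i}$, and equals $R_n$ at $w_{n,i}$.

The Hessians of $c_n\pm\chi_nc_n$ are positive semidefinite outside the compact annulus $n+\delta_n\le\|w\|\le n+2\delta_n$. Fix a smooth convex function $\zeta$ that vanishes on $(-\infty,0]$ and has $\zeta'>0$ on $(0,\infty)$. For a sufficiently large multiple $k_n$ of $\zeta(\|w\|^2-n^2)$, both functions $c_n+k_n\pm\chi_nc_n$ are convex. Put $\eta_n=\eta_{n-1}+c_n+k_n$.

The increment $\eta_n-\eta_{n-1}$ vanishes for $\|w\|\le n-\frac14$. Hence $\eta=\lim_n\eta_n$ is smooth and $1$-strongly convex, and it equals $\frac12\|\cdot\|^2$ near $0$. With $u=\sum_{n,i}u_{n,i}$, the functions $\eta\pm u$ are convex.

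On the segment $[0,w_{n,i}]$ we have $\eta=\eta_{n-1}+c_{n,i}$. Thus $\sigma_{n,i}(s)=\eta(se_{n,i})$ satisfies
$$\sigma_{n,i}(n)\le2R_n,\qquad\int_0^n\sqrt{\sigma_{n,i}''}\le\frac{2\sqrt{R_n}}n . \tag{10}$$

*Step 3: The objective.* Define
$$h(w,w')=\eta(w)+\eta(w'),\qquad f(w,w')=\sum_{n,i}\min\{u_{n,i}(w),u_{n,i}(w')\}.$$
The sum is locally finite and has at most one nonzero term. So $f$ is a continuous selection of the $1$-smad functions $0$, $u(w)$ and $u(w')$. Moreover,
$$f(w_{n,i},w_{n,i})=R_n,\qquad f(w_{n,j},w_{n,i})=0\quad\text{for }j\ne i. \tag{11}$$

*Step 4: Smad functions are nearly additive.* Let $G$ be $L$-smad, and put $\Gamma(s,s')=G(se_{n,i},s'e_{n,j})$. The functions $L(\sigma_{n,i}(s)+\sigma_{n,j}(s'))\pm\Gamma$ are convex. Hence $\nabla\Gamma$ is locally Lipschitz, and almost everywhere
$$|\partial_s\partial_{s'}\Gamma|\le L\sqrt{\sigma_{n,i}''(s)\,\sigma_{n,j}''(s')} .$$
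Integrating over $[0,n]^2$ and using (10), we get for all $i,j$
$$\big|G(w_{n,i},w_{n,j})-G(w_{n,i},0)-G(0,w_{n,j})+G(0,0)\big|\le\frac{4LR_n}{n^2}. \tag{12}$$
Inequality (1) centered at the origin also gives
$$|G(w_{n,i},0)|\le|G(0)|+n\|\nabla G(0)\|+2LR_n=O(R_n). \tag{13}$$

*Step 5: Conclusion.* Let $F:\mathbb R^4\to\mathbb R^M$ have smad components. By (13), the $n$ vectors $F(w_{n,i},0)/R_n$ lie in a bounded set that does not depend on $n$. So for each $n$ we can choose $i\ne j$ such that, as $n\to\infty$,
$$\|F(w_{n,i},0)-F(w_{n,j},0)\|=o(R_n).$$
By (12), it follows that
$$\|F(w_{n,i},w_{n,i})-F(w_{n,j},w_{n,i})\|=o(R_n).$$
By (11), the values of $f$ at these two points differ by $R_n$. Therefore no Lipschitz function $g$ satisfies $f=g\circ F$. ∎

This objective nevertheless has MAP models with at most three affine pieces and constant $2$, by Theorem 7. The function $f+h$ is a coercive example with $2$-smad pieces, since a composite representation of $f+h$ would give one of $f$.

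## 5 Conclusion

Gluing finitely many $L$-smad functions continuously preserves the Descent Lemma, with a piecewise affine model in place of the linearization and with the sharp constant $2L$. For the Euclidean kernel, such functions are composite, and among definable functions on bounded domains they are exactly those with piecewise affine MAP models. For general kernels, they give instances of MAP outside the composite class.

Two points remain open here. The lattice model can be discontinuous in its center, so the convergence theorem of [16] does not apply to it as stated, and we make no claim about convergence of the iterates. Also, the factor $2$ is optimal over all kernels, but we have not determined the best factor for the Euclidean kernel alone.

## Appendix A. A smooth squared distance

The following construction is the double envelope of Lasry and Lions [14], with explicit constants.

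**Lemma 16.** Let $E\subset\mathbb R^N$ be nonempty, and let $d=\operatorname{dist}(\cdot,E)$. There is a function $\psi$ with a $10$-Lipschitz gradient such that $d^2\le\psi\le\frac52d^2$.

*Proof.* Define
$$w(x)=\sup_z\{d(z)^2-2\|x-z\|^2\},\qquad v(x)=\inf_z\{w(z)+4\|x-z\|^2\}.$$
Since $d$ is $1$-Lipschitz and $(d+r)^2-2r^2\le2d^2$ for all $r$, we have $d^2\le w\le2d^2$. It follows that
$$\tfrac45d^2=\inf_{r\ge0}\{(d-r)_+^2+4r^2\}\le v\le2d^2 .$$

The functions $w+2\|\cdot\|^2$ and $4\|\cdot\|^2-v$ are suprema of affine functions, so they are convex. Furthermore,
$$v(x)+4\|x\|^2=\inf_z\big\{\big(w(z)+2\|z\|^2\big)+2\|2x-z\|^2\big\}$$
is convex, being a partial infimum of a jointly convex function. Since both $4\|\cdot\|^2+v$ and $4\|\cdot\|^2-v$ are convex, $v$ is differentiable with an $8$-Lipschitz gradient. Take $\psi=\frac54v$. ∎
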